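# Sharp worst-case complexity of nonlinear stepsize control algorithms for all powers on convex smooth and composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Stepsize Control (NSC) algorithms regulate their steps by a radius $\delta^\alpha\chi^\beta$, where $\delta$ is an adaptive parameter and $\chi$ is a criticality measure. For $\alpha+\beta=1$, Grapiglia, Yuan and Yuan proved bounds of $O(\epsilon^{-1})$ and $O(\log\epsilon^{-1})$ iterations on convex and strongly convex objectives. They asked what happens for other powers, and for composite and multiobjective problems. We answer these questions with matching upper and lower bounds for the framework, assuming bounded Hessian approximations.

For smooth objectives that are gradient dominated of degree $p\in[1,2]$, and models with error of order $1+\nu$, the worst-case cost of an $\epsilon$-optimal value has order $\epsilon^{-(1+r-p)/p}$, where $r=\max\{1/\nu,\alpha+\beta\}$. The cost is logarithmic when this exponent vanishes. For $\nu=1$, the earlier bounds therefore hold exactly when $\alpha+\beta\le1$. A modified step condition restores them for all powers.

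For trust-region steps on convex composite problems with Lipschitz data and bounded level sets, the exact order is $\epsilon^{-3}$, $\epsilon^{-(1+\beta)}$ or $\epsilon^{-1}$, depending on the criticality measures used. In the multiobjective extension, even strong convexity does not improve the nonconvex bound for trust-region steps.

**Keywords:** worst-case complexity; lower bounds; trust-region methods; regularization methods; composite optimization

**AMS Subject Classification:** 90C30; 90C25; 65K05; 49M37

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ has a finite infimum $f_*$. Given iterates $x_k$, we ask how many iterations may pass before the gap $D_k=f(x_k)-f_*$, or a criticality measure, falls to a tolerance $\epsilon$.

Toint [19] introduced the NSC framework to analyse trust-region and regularization methods together. Grapiglia, Yuan and Yuan bounded its complexity on nonconvex problems in [11,13]. In [12] they treated convex problems, extending the analysis of adaptive cubic regularization (ARC) by Cartis, Gould and Toint [3]. Garmanjani [10] later lowered the gradient-norm bound for smooth convex problems from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$.

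More recent convex analyses concern trust-region methods. They cover gradient-scaled radii [5,17], growing Hessian approximations [5], generalized smoothness [6] and universal rates [18]. Hölder continuous gradients were studied for nonconvex regularization methods in [4].

To state the framework, let $\psi_k,\chi_k\ge0$ be the values of two criticality measures at $x_k$. Fix $\nu\in(0,1]$, $\kappa_m,\kappa_\delta>0$, $\kappa_s\ge1$ and $\kappa_c\in(0,1)$.

**Algorithm 1 (NSC).**

*Step 0.* Choose $x_1$, $\delta_1>0$, $\alpha\in(0,1]$, $\beta\in[0,1]$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$ and $0<\eta_1\le\eta_2<1$. Set $k=1$.

*Step 1.* Stop if $\psi_k=0$. Set $\Delta_k=\delta_k^\alpha\chi_k^\beta$. Choose a matrix $H_k$ and a model $m_k$ with $m_k(x_k)=f(x_k)$ and
$$f(x_k+s)-m_k(x_k+s)\le\kappa_m\left(\|s\|^{1+\nu}+\|s\|^2\right)\quad\text{for all }s.\tag{2}$$
Compute $s_k$ such that
$$\mathrm{pred}_k:=m_k(x_k)-m_k(x_k+s_k)\ge\kappa_c\psi_k\min\left\{\frac{\psi_k}{1+\|H_k\|},\Delta_k\right\}.\tag{3}$$
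The step must also satisfy one of the following conditions, the same one throughout the run:

- **(S)** $\|s_k\|\le\kappa_s\Delta_k$ whenever $\delta_k\le\kappa_\delta\chi_k$;
- **(S′)** $\|s_k\|\le\kappa_s\Delta_k$ whenever $\Delta_k\le\kappa_\delta\psi_k$.

*Step 2.* Let $\rho_k=(f(x_k)-f(x_k+s_k))/\mathrm{pred}_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Choose
$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_3\delta_k],&\rho_k\ge\eta_2.\end{cases}\tag{4}$$
Increase $k$ by one and return to Step 1.

**Remark 1.** The framework of [12] is the case $\nu=1$ with condition (S) and a slightly narrower middle interval in (4). Its decrease condition contains two measures, and replacing both by a common lower bound gives (3). Condition (S′) is a variant that we add. *Trust-region steps*, meaning steps with $\|s_k\|\le\Delta_k$, satisfy both conditions.

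The result that we improve is the following.

**Theorem 1.1** (Theorems 3.1 and 3.3 in [12]). *In the framework of [12], let $\alpha+\beta=1$, let $\chi_k=\|\nabla f(x_k)\|$ be a lower bound for the measures in the decrease condition, and let $\chi_k$ and $H_k$ be bounded. If $f$ is gradient dominated of degree 1, then $D_k\le\epsilon$ is reached in $O(\epsilon^{-1})$ iterations. For degree 2 and small enough $\eta_1$, the bound is $O(\log\epsilon^{-1})$. If $\nabla f$ is Lipschitz continuous, the corresponding bounds for $\|\nabla f(x_k)\|\le\epsilon$ are $O(\epsilon^{-2})$ and $O(\log\epsilon^{-1})$.*

Two problems are left open in [12]. The first is the case $\alpha+\beta\ne1$. The second is to obtain improved bounds for composite and multiobjective problems. Assuming that $H_k$ is bounded, we prove the following.

1. For smooth gradient dominated objectives, we find the exact worst-case order for all $\alpha$, $\beta$, $\nu$ and all degrees $p\in[1,2]$. When $\nu=1$ and (S) is used, the function-value bounds of Theorem 1.1 extend to $\alpha+\beta<1$ and fail for every $\alpha+\beta>1$. Under (S′) they hold for all powers.
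2. Under an explicit inequality between the exponents, the bound for the first $\epsilon$-critical iterate also bounds the number of successful iterations with $\psi_k>\epsilon$ in the *entire* run. This strengthens the convex gradient bound even for basic ARC.
3. For trust-region steps on convex and strongly convex composite problems, we find the exact order for three natural choices of $(\psi,\chi)$. With the customary measure, convexity lowers the criticality bound from $\epsilon^{-2}$ to exactly $\epsilon^{-3/2}$.
4. For trust-region steps in the multiobjective extension, the order $\epsilon^{-2}$ is attained on two strongly convex quadratics.

The smooth upper bounds of orders $\epsilon^{-1}$ and $\log\epsilon^{-1}$ were already known for many members of the framework [3,5,10,12,17]. Our lower bounds concern the worst admissible run, so a particular member may be faster.

Section 2 proves the general upper bounds. Section 3 specializes them and proves their sharpness. Section 4 concludes.

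## 2. Worst-case complexity analysis: General case

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. Let $N_\psi(\epsilon)$ be the number of iterations preceding the first $k$ with $\psi_k\le\epsilon$. Define $N_f(\epsilon)$ in the same way for $D_k\le\epsilon$. We write
$$E_t(\epsilon)=\epsilon^{-t}\quad(t>0),\qquad E_0(\epsilon)=\log\epsilon^{-1}.$$

The following conditions are assumed for all $k$.

- **A1.** $\|H_k\|\le\kappa_H$.
- **A2.** $\kappa_1\psi_k^q\le\chi_k\le\kappa_2\psi_k$, where $q\ge1$ and $\kappa_1,\kappa_2>0$.
- **A3.** $D_k\le\kappa_g\psi_k^p$, where $p\in[0,2]$ and $\kappa_g>0$.

The sequence $D_k$ is nonincreasing, so A3 always holds with $p=0$. The bounds depend on the exponents
$$\theta=\begin{cases}\max\{1/\nu-\beta,\ q\alpha\}&\text{under (S)},\\ 1/\nu-\beta&\text{under (S′)},\end{cases}\qquad r=\theta+q\beta.\tag{5}$$
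Note that $\theta\ge0$ and $r\ge1$. Asymptotic statements refer to $\epsilon\to0$. Hidden constants depend only on the parameters of Algorithm 1 and of A1–A3, and on an upper bound for $D_1$.

We first bound $\delta_k$ from below in terms of
$$\hat\psi_k=\min\{1,\psi_1,\dots,\psi_k\}.$$
The use of a running minimum is classical in trust-region theory; see [16,17]. The role of $\theta$ is to enforce the step condition and the accuracy of the model separately.

**Lemma 2.1.** *Let A1 and A2 hold. There is $\kappa_0>0$ such that $\tau_k=(\kappa_0\hat\psi_k^\theta)^{1/\alpha}$ satisfies*
$$\min\{\delta_k,\delta_{k+1}\}\ge\gamma_1\tau_k\quad\text{for all }k.\tag{6}$$

*Proof.* Choose $\kappa_0\le\min\{\delta_1^\alpha,(\kappa_1\kappa_\delta)^\alpha\}$ so small that $\lambda=\kappa_0\kappa_2^\beta$ satisfies
$$\lambda\le\min\left\{\kappa_\delta,\frac1{1+\kappa_H}\right\},\qquad \kappa_m\kappa_s^2(\lambda^\nu+\lambda)\le(1-\eta_2)\kappa_c .$$

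Suppose that $\delta_k\le\tau_k$. By A2, $\Delta_k\le\lambda\hat\psi_k^\theta\psi_k^\beta$. Since $\hat\psi_k\le\min\{1,\psi_k\}$ and $\theta\ge1/\nu-\beta\ge1-\beta\ge0$, we get
$$\Delta_k\le\lambda\min\{\psi_k,\psi_k^{1/\nu}\}.\tag{7}$$
Under (S′), this gives $\|s_k\|\le\kappa_s\Delta_k$. Under (S), we have $\theta\ge q\alpha$, so
$$\delta_k^\alpha\le\kappa_0\psi_k^{q\alpha}\le\kappa_0(\chi_k/\kappa_1)^\alpha\le(\kappa_\delta\chi_k)^\alpha,$$
and the same step bound follows.

By (3) and (7), $\mathrm{pred}_k\ge\kappa_c\psi_k\Delta_k$. Hence (2) and (7) yield
$$1-\rho_k=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{\mathrm{pred}_k}\le\frac{\kappa_m\kappa_s^2(\Delta_k^\nu+\Delta_k)}{\kappa_c\psi_k}\le1-\eta_2 .$$
Thus $\delta_k\le\tau_k$ implies that iteration $k$ is very successful and $\delta_{k+1}\ge\delta_k$.

We now argue by induction, starting from $\delta_1\ge\tau_1$. Assume $\delta_k\ge\gamma_1\tau_k$. If $\delta_k\le\tau_k$, then $\delta_{k+1}\ge\delta_k\ge\gamma_1\tau_k$. Otherwise $\delta_{k+1}\ge\gamma_1\delta_k>\gamma_1\tau_k$. Since $\tau_{k+1}\le\tau_k$, the induction is complete. ∎

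This bound determines the progress made at a successful iteration.

**Lemma 2.2.** *Let A1–A3 hold, and put $\kappa=\max\{\kappa_g,D_1\}$. Then $D_k\le\kappa\hat\psi_k^p$ for all $k$. Moreover, there is $\kappa_u>0$ such that every successful iteration satisfies*
$$D_k-D_{k+1}\ge\kappa_u\psi_k\min\{\psi_k,\hat\psi_k^\theta\psi_k^{q\beta}\}\ge\kappa_u\hat\psi_k^{1+r}.\tag{8}$$

*Proof.* For $i\le k$ we have $D_k\le D_i\le\kappa_g\psi_i^p$, and also $D_k\le D_1$. This proves the first claim.

By (6) and A2, $\Delta_k\ge\gamma_1^\alpha\kappa_0\kappa_1^\beta\hat\psi_k^\theta\psi_k^{q\beta}$. The first inequality in (8) then follows from (3) and $\rho_k\ge\eta_1$, with
$$\kappa_u=\eta_1\kappa_c\min\{(1+\kappa_H)^{-1},\gamma_1^\alpha\kappa_0\kappa_1^\beta\}.$$
The second uses $\hat\psi_k\le\min\{1,\psi_k\}$ and $r\ge1$. ∎

We can now prove the general upper bound. The proof is a dyadic form of a familiar argument, in which a small function gap limits the number of subsequent large gradients; see Nesterov [20] and, for NSC, Garmanjani [10].

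**Theorem 2.3.** *Let A1–A3 hold, and let $r$ be given by (5). Then*
$$N_\psi(\epsilon)=O\big(E_{1+r-p}(\epsilon)\big).$$
*If $p>0$, then also*
$$N_f(\epsilon)=O\big(E_{(1+r-p)/p}(\epsilon)\big).$$

*Proof.* Let $\epsilon\le1/2$, and suppose that $\psi_k>\epsilon$ for $k=1,\dots,N$. Let $S$ and $U$ be the numbers of successful and unsuccessful iterations among these.

For $j\ge0$, the indices with $\hat\psi_k\in(2^{-j-1},2^{-j}]$ are consecutive. By Lemma 2.2, the gap is at most $\kappa2^{-jp}$ at the first of them. Each successful one reduces the gap by at least $\kappa_u2^{-(j+1)(1+r)}$. Only values of $j$ with $2^{-j}>\epsilon$ occur, so
$$S\le\frac{2^{1+r}\kappa}{\kappa_u}\sum_{0\le j<\log_2\epsilon^{-1}}2^{j(1+r-p)}=O\big(E_{1+r-p}(\epsilon)\big).$$

By (4) and (6),
$$\gamma_1(\kappa_0\epsilon^\theta)^{1/\alpha}\le\delta_{N+1}\le\delta_1\gamma_3^{S}\gamma_2^{U}.$$
Taking logarithms gives $U=O(S+\log\epsilon^{-1})$, which proves the first bound.

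If $p>0$, then A3 gives
$$N_f(\kappa_g\epsilon^p)\le N_\psi(\epsilon),\tag{9}$$
and the second bound follows. ∎

The measure $\psi_k$ need not be monotone, so it may exceed $\epsilon$ again after iteration $N_\psi(\epsilon)$. The next theorem counts these later occurrences too.

**Theorem 2.4.** *Let A1–A3 hold with $\theta<p$. Over the entire run, the number of successful iterations with $\psi_k>\epsilon$ is $O(E_{1+r-p}(\epsilon))$.*

*Proof.* Theorem 2.3 counts those with $\hat\psi_k>\epsilon$. For $j\ge0$, consider the indices with $\hat\psi_k\in(2^{-j-1}\epsilon,2^{-j}\epsilon]$. At the first of them the gap is at most $\kappa2^{-jp}\epsilon^p$. By the first inequality in (8), each successful one with $\psi_k>\epsilon$ reduces the gap by at least $\kappa_u2^{-(j+1)\theta}\epsilon^{1+r}$. The total over all $j$ is therefore at most
$$\frac{2^\theta\kappa}{\kappa_u}\,\epsilon^{p-1-r}\sum_{j\ge0}2^{-j(p-\theta)}=O(\epsilon^{p-1-r}).\qquad∎$$

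## 3. Worst-case complexity analysis: Particular cases

### 3.1. Smooth problems

In this subsection $f$ is continuously differentiable and $\psi_k=\chi_k=\|\nabla f(x_k)\|$. Thus $q=1$, and (5) becomes
$$r=\max\{1/\nu,\ \alpha+\beta\}\ \text{ under (S)},\qquad r=1/\nu\ \text{ under (S′)}.\tag{10}$$
Condition (2) holds for the usual quadratic models when $\nabla f$ is $\nu$-Hölder continuous and A1 holds.

**Definition 1** (Nesterov and Polyak [15]). *The function $f$ is gradient dominated of degree $p\in[1,2]$ if $f(x)-f_*\le\kappa_g\|\nabla f(x)\|^p$ on the level set $\{x:f(x)\le f(x_1)\}$.*

A convex function with a bounded level set has degree 1, and a strongly convex function has degree 2. Theorem 2.3 immediately gives the following.

**Theorem 3.1.** *Let A1 hold, let $f$ be gradient dominated of degree $p\in[1,2]$, and let $r$ be given by (10). Then, for all $\alpha\in(0,1]$ and $\beta\in[0,1]$,*
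$$N_f(\epsilon)=O\big(E_{(1+r-p)/p}(\epsilon)\big),\qquad N_\psi(\epsilon)=O\big(E_{1+r-p}(\epsilon)\big).$$

Both bounds are attained on convex functions. For $p<2$ we use a Huber function, as in the worst-case example for gradient descent in [7]. A second coordinate serves to force rejections.

**Theorem 3.2.** *Fix $\nu$, $\kappa_\delta$, $p\in[1,2]$, the scalar parameters of Step 0, and one of (S), (S′). There is $c>0$ with the following property. For each small $\epsilon$, there are a convex $f:\mathbb R^2\to\mathbb R$, gradient dominated of degree $p$ with $\kappa_g=4$, and a run of Algorithm 1 such that*
$$N_f(\epsilon)\ge c\,E_{(1+r-p)/p}(\epsilon).$$
*The run has $H_k=0$, $\kappa_m=\kappa_s=1$, $\kappa_c=1/2$ and $D_1\le2$, and it may use any update allowed by (4). Likewise, there are such runs with $N_\psi(\epsilon)\ge c\,E_{1+r-p}(\epsilon)$. For $p=2$, the function is strongly convex and independent of $\epsilon$, and it is quadratic if $\nu=1$.*

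*Proof.* By (9), it suffices to treat $N_f$.

*The function.* Let
$$f(\xi,\zeta)=F(\xi)+G(\zeta),\qquad G(\zeta)=\frac{\zeta^2}2+\frac{|\zeta|^{1+\nu}}{1+\nu}.$$
If $p=2$, take $F(\xi)=\xi^2/2$ and $x_1=(1,0)$. If $p<2$, put $a=(4\epsilon)^{1/p}\le1$ and $u=a^{p-1}\ge a$. Take $x_1=(2u,0)$ and
$$F(0)=0,\qquad F'(\xi)=\operatorname{sign}(\xi)\min\{|\xi|,a\}.\tag{11}$$

In both cases $f_*=0$ and $f(x_1)\le2$. On the level set, $F\le2|F'|^p$. Indeed, $F=|F'|^2/2$ with $|F'|\le1$ on the quadratic part, and $F\le2au=2a^p$ on the linear part. Also, $G\le\zeta G'\le|G'|^2$ and $G\le2$, so $G\le2|G'|^p$. Hence $f\le4\|\nabla f\|^p$ on the level set.

*The run.* The iterates will have the form $(\xi_k,0)$ with $\xi_k>0$, so that $\psi_k=F'(\xi_k)\le1$. We use the linear Taylor model, which satisfies (2) with $\kappa_m=1$ at these points. Put
$$t_k=\tfrac12\min\{\psi_k,\Delta_k\},\qquad R_k=\max\{\Delta_k,\,2(2\psi_k)^{1/\nu}\}.$$
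Call $k$ *blocked* if $\Delta_k\ge2(2\psi_k)^{1/\nu}$. Under (S), also call $k$ blocked if $\delta_k>\kappa_\delta\chi_k$. Take
$$s_k=(-t_k,R_k/2)\ \text{ if $k$ is blocked},\qquad s_k=(-t_k,0)\ \text{ otherwise}.$$

In both cases $\mathrm{pred}_k=\psi_kt_k$, so (3) holds with $\kappa_c=1/2$. We have $\|s_k\|\le\Delta_k$, except possibly when (S) is in use and $\delta_k>\kappa_\delta\chi_k$. In that case no bound is required, so the run is admissible.

At a blocked iteration, convexity of $F$ and $t_k\le R_k/2$ give
$$f(x_k)-f(x_k+s_k)\le\psi_kt_k-\tfrac12(R_k/2)^{1+\nu}\le\frac{R_k}2\left(\psi_k-\tfrac12(R_k/2)^\nu\right)\le0,$$
so the step is rejected. At any other iteration, $t_k\le(2\psi_k)^{1/\nu}$. Under (S), such an iteration also has $t_k\le\Delta_k\le\kappa_\delta^\alpha\psi_k^{\alpha+\beta}$. Thus the iterates stay on the axis, and for a constant $C$ independent of $\epsilon$,
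$$0\le\xi_k-\xi_{k+1}\le\min\{\xi_k/2,\ C\psi_k^r\}.\tag{12}$$

*The count.* Let $p<2$. While $\xi_k\ge u$, we have $\psi_k=a$ and $D_k\ge au/2=2\epsilon$. By (12),
$$N_f(\epsilon)\ge\frac{u}{Ca^r}=\frac{a^{p-1-r}}C,$$
which is the required bound.

Let $p=2$ and put $a=\sqrt{2\epsilon}<1/4$, so that $D_k\le\epsilon$ means $\xi_k\le a$. By (12), $N_f(\epsilon)\ge\log_2a^{-1}$, which settles the case $r=1$. If $r>1$, the first iterate with $\xi_k\le4a$ has $\xi_k>2a$. Each later step reduces $\xi_k$ by at most $C(4a)^r$. Hence $N_f(\epsilon)\ge a^{1-r}/(4^rC)$. ∎

Table 1 collects the resulting orders.

**Table 1.** Exact worst-case orders for smooth objectives, with $r$ from (10).

| Degree | $N_f(\epsilon)$ | $N_\psi(\epsilon)$ |
|---|---|---|
| $p=1$ | $\epsilon^{-r}$ | $\epsilon^{-r}$ |
| $1<p<2$ | $\epsilon^{-(1+r-p)/p}$ | $\epsilon^{-(1+r-p)}$ |
| $p=2$, $r>1$ | $\epsilon^{-(r-1)/2}$ | $\epsilon^{-(r-1)}$ |
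| $p=2$, $r=1$ | $\log\epsilon^{-1}$ | $\log\epsilon^{-1}$ |

Taking $\nu=1$ answers the first question of [12].

**Corollary 3.3.** *Let $\nu=1$ and let A1 hold. Under (S), the bound $N_f=O(\epsilon^{-1})$ for degree 1 and the bound $N_f=O(\log\epsilon^{-1})$ for degree 2 are each valid for the framework if and only if $\alpha+\beta\le1$. If $\alpha+\beta>1$, the exact orders are $\epsilon^{-(\alpha+\beta)}$ and $\epsilon^{-(\alpha+\beta-1)/2}$, respectively. Under (S′), both bounds are valid for all powers.*

**Remark 2.** For $\nu=1$, the hypothesis $\theta<p$ of Theorem 2.4 holds if $p>1$. It also holds if $p=1$, $\alpha<1$ and $\beta>0$. For example, consider basic ARC ($\alpha=\beta=1/2$) with bounded $H_k$, applied to a convex function with Lipschitz gradient and bounded level set. Only $O(\epsilon^{-1})$ of all its successful iterations have $\|\nabla f(x_k)\|>\epsilon$.

The loss for $\alpha+\beta>1$ comes from the long trial steps that (S) permits. Trust-region steps exclude them, and so do regularized steps. To see the latter, let $w\ge2$, $\alpha=\beta=1/(w-1)$ and
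$$m_k(x_k+s)=f(x_k)+\nabla f(x_k)^Ts+\tfrac12s^TH_ks+\frac{\|s\|^w}{w\delta_k}.$$
Here $\alpha+\beta$ ranges over $(0,2]$, and $\Delta_k^{w-1}=\delta_k\psi_k$.

The steepest descent step of length $t=\frac12\min\{\psi_k/(1+\|H_k\|),\Delta_k\}$ reduces this model by at least $t\psi_k/2$. Any step $s_k$ that does as well satisfies (3). Moreover, with $v=\|s_k\|/\Delta_k$, the inequality $\mathrm{pred}_k\ge0$ gives
$$\frac{v^{w-1}}w\le1+\frac{\kappa_Hv\Delta_k}{2\psi_k}.$$
If $\Delta_k\le\psi_k/(w(1+\kappa_H))$, then $v^{w-1}\le w+v/2$, and so $v\le2w$. Thus (S′) holds for every $w\ge2$.

### 3.2. Composite problems

Now let $f(x)=g(x)+h(c(x))$. Assume that $g$ and $c$ have Lipschitz continuous derivatives, and that $h$ is convex and Lipschitz continuous. With $J$ the Jacobian of $c$, put
$$l(x,s)=g(x)+\nabla g(x)^Ts+h(c(x)+J(x)s),\qquad d_x(s)=f(x)-l(x,s).$$
The function $d_x$ is concave and $d_x(0)=0$. For some $L\ge0$,
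$$|f(x+s)-l(x,s)|\le\tfrac L2\|s\|^2.\tag{13}$$

We use trust-region steps and Fletcher's models [8],
$$m_k(x_k+s)=l(x_k,s)+\tfrac12s^TH_ks.$$
Under A1, condition (2) holds with $\nu=1$. Consider the two measures
$$\Psi(x)=\max_{\|s\|\le1}d_x(s),\qquad \pi(x)=\Big(\max_s\,\{2d_x(s)-\|s\|^2\}\Big)^{1/2}.$$
The first is customary for this problem [2,21]. Measures of the second kind are used for proximal methods in [1,14]. Both equal $\|\nabla f(x)\|$ when $h=0$.

The next lemma verifies A2, A3 and (3) for these measures. Part (iii) uses the standard device of testing the model on a segment that ends at a minimizer, as in [15]. It assumes convexity of $f$ only, and not of $g$ or of the components of $c$.

**Lemma 3.4.** *Let $M=\max\{1,\sqrt{2(1+L)D_1}\}$. The following hold at the iterates.*

*(i) $\pi^2/(2M)\le\Psi\le M\pi$.*

*(ii) Every global minimizer of the model over $\|s\|\le\Delta_k$ satisfies (3) with $\psi_k=\pi(x_k)$ and $\kappa_c=1/2$. It also satisfies (3) with $\psi_k=\Psi(x_k)$ and $\kappa_c=1/(2M^2)$.*

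*(iii) If $f$ is convex and every iterate is within distance $R$ of a minimizer, then $D_k\le\kappa_g\pi(x_k)$. If $f$ is $\mu$-strongly convex, then $D_k\le\kappa_g\pi(x_k)^2$. Here $\kappa_g$ depends only on $L$, an upper bound for $D_1$, and $R$ or $\mu$.*

*Proof.* We drop the index $k$ and assume $\pi>0$; the case $\pi=0$ follows from the last two displays below. Let $\bar s$ attain the maximum that defines $\pi$. Then $2d_x(\bar s)=\pi^2+\|\bar s\|^2$, and strong concavity gives $\|\bar s\|\le\pi$. For $\lambda\ge0$ and $0\le t\le1/(1+\lambda)$, concavity of $d_x$ yields
$$d_x(t\bar s)-\tfrac\lambda2\|t\bar s\|^2\ge\tfrac t2\pi^2.\tag{14}$$

(i) Take $\lambda=L$ and $t=1/(1+L)$ in (14). By (13), $D\ge\pi^2/(2(1+L))$, so $\pi\le M$. Taking $\lambda=0$ and $t=\min\{1,1/\pi\}$ instead gives
$$\Psi\ge\tfrac12\min\{\pi^2,\pi\}\ge\pi^2/(2M).$$
Conversely, scaling a maximizer for $\Psi$ by $t\in[0,1]$ gives
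$$\pi^2\ge2t\Psi-t^2.$$
With $t=\min\{1,\Psi\}$, we obtain $\pi^2\ge\min\{\Psi^2,\Psi\}$. Hence $\Psi\le\max\{\pi,\pi^2\}\le M\pi$.

(ii) Take $\lambda=\|H\|$ and $t=\min\{1/(1+\|H\|),\Delta/\pi\}$ in (14). The step $t\bar s$ is feasible and reduces the model by at least $t\pi^2/2$. This is the first claim, and the second follows from (i).

(iii) Let $x^*$ be a nearest minimizer and put $\varrho=\|x^*-x\|$. Convexity and (13) give $d_x(t(x^*-x))\ge tD-Lt^2\varrho^2/2$. Therefore, for $t\in[0,1]$,
$$\pi^2\ge2tD-(1+L)t^2\varrho^2.$$
If $D>0$, the choice $t=\min\{1,D/((1+L)\varrho^2)\}$ shows that $\pi^2\ge\min\{D,\ D^2/((1+L)\varrho^2)\}$. In the convex case, use $\varrho\le R$ and $D\le D_1$. In the strongly convex case, use $\varrho^2\le2D/\mu$. ∎

There are three natural choices of $(\psi,\chi)$, and they lead to different complexities.

**Theorem 3.5.** *Consider Algorithm 1 with trust-region steps and the models above, and let A1 hold. Let $f$ be convex with every iterate within distance $R$ of a minimizer, or let $f$ be strongly convex. For all $\alpha\in(0,1]$ and $\beta\in[0,1]$, the upper bounds in Table 2 hold. Each is attained in order by problems and runs whose constants are bounded independently of $\epsilon$.*

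**Table 2.** Exact worst-case orders for composite objectives.

| $(\psi,\chi)$ | Convex: $N_f$ | Convex: $N_\psi$ | Strongly convex: $N_f$ | Strongly convex: $N_\psi$ |
|---|---|---|---|---|
| $(\Psi,\Psi)$ | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| $(\pi,\Psi)$ | $\epsilon^{-(1+\beta)}$ | $\epsilon^{-(1+\beta)}$ | $E_{\beta/2}(\epsilon)$ | $E_\beta(\epsilon)$ |
| $(\pi,\pi)$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\log\epsilon^{-1}$ | $\log\epsilon^{-1}$ |

*Proof.* *Upper bounds.* Trust-region steps satisfy (S′). By Lemma 3.4, A2 and A3 hold with the following values, where the two values of $p$ refer to the convex and strongly convex cases:

- first row: $q=1$, $r=1$, and $p=1/2$ or $1$;
- second row: $q=2$, $r=1+\beta$, and $p=1$ or $2$;
- third row: $q=1$, $r=1$, and $p=1$ or $2$.

Theorem 2.3 gives all the entries.

*Lower bounds.* By (9), it suffices to treat $N_f$. Theorem 3.2, with $\nu=1$, (S′) and $h=0$, settles the third row, and also the second row when $\beta=0$. For the remaining cases, we add to a smooth convex function a term that is constant but whose linearization is not.

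Let $n=1$ and $0<a\le1/12$. In the convex case, let $u=1$ and let $F$ be given by (11). In the strongly convex case, let $u=a$ and $F(x)=x^2/2$. In both cases,
$$a\le F'(x)\le4a\quad\text{and}\quad F(x)\ge au/2\qquad\text{for }x\in[u,4u].$$
Choose $a$ so that $au=4\epsilon$. Then $F>\epsilon$ on $[u,4u]$.

Define
$$\omega(x)=\min\{1,\max\{0,(4u-x)/a\}\},\qquad b(x)=\frac1a\int_0^x\omega(y)\,dy,$$
$$g=F,\qquad h=\|\cdot\|,\qquad c(x)=4a^2\big(\cos b(x),\sin b(x)\big).$$
Then $f=F+4a^2$, which has the required convexity. The derivative $c'=4a\,\omega\,(-\sin b,\cos b)$ is Lipschitz continuous with constant 8, so we may take $L=9$ for every $a$. Since $c\perp c'$,
$$d_x(s)=-F'(x)s-4a\left(\sqrt{a^2+\omega(x)^2s^2}-a\right).$$

We have $\omega(4u)=0$, and $\omega=1$ on $[u,3u]$. It follows that
$$\Psi(4u)\ge a,\qquad \Psi\le4a\ \text{ on }[u,4u],\qquad \Psi\le4a^2\ \text{ on }[u,3u].\tag{15}$$
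The last inequality uses $\sqrt{a^2+s^2}\ge|s|$. On $[u,4u]$ we also have
$$d_x(-t)\ge at-2t^2\ge at/2\qquad\text{for }0\le t\le a/4.\tag{16}$$

*First row.* Start at $x_1=3u$ with $H_k=0$. While $x_k\ge u$, take $s_k=-\min\{\Delta_k,32a^3\}$. Since $32a^3\le a/4$ and $4a^2\le a/2$, inequalities (15) and (16) give
$$\mathrm{pred}_k\ge\min\{a\Delta_k/2,\,16a^4\}\ge\Psi(x_k)\min\{\Delta_k,\Psi(x_k)\}.$$
Thus (3) holds. Once $x_k<u$, continue with exact model minimizers. We obtain $N_f(\epsilon)\ge u/(16a^3)$. This has order $\epsilon^{-3}$ when $u=1$, and order $\epsilon^{-1}$ when $u=a$.

*Second row.* Start at $x_1=4u$ and minimize every model exactly, so that (3) holds by Lemma 3.4(ii). At very successful iterations take $\delta_{k+1}=\delta_k$, which makes $\delta_k$ nonincreasing. Let $H_k=-32/\eta_1$ up to and including the first successful iteration, and let $H_k=0$ afterwards.

At $x_1$, the step is $-\Delta_k$. Its actual reduction is at most $4a\Delta_k$, while $\mathrm{pred}_k\ge16\Delta_k^2/\eta_1$. Success therefore requires $\Delta_k\le a/4$. By (15), from the first successful iteration onwards,
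$$\delta_k^\alpha\le a^{1-\beta}/4.$$
Using (15) again, from that iteration onwards we have $\Delta_k\le a\le u$ on $[u,4u]$, and $\Delta_k\le a^{1+\beta}$ on $[u,3u]$.

All steps taken in $[u,4u]$ point to the left. The first iterate that is at most $3u$ is thus at least $2u$, and so $N_f(\epsilon)\ge u/a^{1+\beta}$. This has order $\epsilon^{-(1+\beta)}$ when $u=1$, and order $\epsilon^{-\beta/2}$ when $u=a$. ∎

**Remark 3.** Fletcher's method has $\beta=0$, so the choice of $\chi$ is irrelevant. If each step attains a fixed fraction of the optimal model decrease, the third row applies, and $\pi$ need never be computed. For $\beta>0$, the proof shows that scaling the radius by $\Psi^\beta$ can be harmful even with exact subproblem solutions. That example uses the freedom in (4) never to enlarge $\delta_k$.

**Remark 4.** Additional structure improves the first row. Suppose that $l(x,s)\le f(x+s)$ for all $x$ and $s$. This holds if $g$ is convex and $c$ is affine. It also holds if $g$ and the components of $c$ are convex and $h$ is nondecreasing in each argument. For convex $f$, the step $\min\{1,1/R\}(x^*-x_k)$ then shows that $D_k\le\max\{1,R\}\Psi(x_k)$. Hence $p=1$, and both convex bounds in the first row become $O(\epsilon^{-1})$.

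### 3.3. Multiobjective problems

For smooth objectives $f_1,\dots,f_m$, the extension described in [11,12] applies Algorithm 1 to $f=\max_if_i$ with a Pareto criticality measure. We take $\psi=\chi=\sigma$, where
$$\sigma(x)=-\min_{\|s\|\le1}\max_i\nabla f_i(x)^Ts=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_i(x)\}\big)$$
is the Euclidean form of the measure of Fliege and Svaiter [9].

**Proposition 3.6.** *For trust-region steps with $\nu=1$ and A1, we have $N_\psi(\epsilon)=O(\epsilon^{-2})$. For all $\alpha$ and $\beta$, this order is attained on a fixed pair of strongly convex quadratics.*

*Proof.* The upper bound is Theorem 2.3 with $p=0$ and $r=1$.

For the lower bound, let $f_\pm(\xi,\zeta)=\frac12((\xi\pm1)^2+\zeta^2)$. Then $\sigma=|\zeta|$ for $|\xi|\le1$. Take $H_k=0$ and the model
$$m_k(x_k+s)=\max_\pm\{f_\pm(x_k)+\nabla f_\pm(x_k)^Ts\},$$
whose error is $\|s\|^2/2$.

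Let $\epsilon\le1/4$ and $x_1=(1,2\epsilon)$. While $\xi_k\ge1/2$, take $s_k=(-t_k,0)$ with $t_k=2\epsilon\min\{2\epsilon,\Delta_k\}$. Then $t_k\le\Delta_k$ and $t_k\le\xi_k$. The latter inequality implies $\mathrm{pred}_k=(1+\xi_k)t_k$, so (3) holds. Since $t_k\le4\epsilon^2$, the measure $\sigma(x_k)$ equals $2\epsilon$ for at least $1/(8\epsilon^2)$ iterations. ∎

A better multiobjective bound therefore needs more than the conditions of the framework and convexity of the objectives. The run above reduces the maximum while increasing one of the objectives.

## 4. Conclusion

With bounded Hessian approximations, the complexity of the NSC framework on smooth gradient dominated objectives is governed by the single exponent $r=\max\{1/\nu,\alpha+\beta\}$. In the setting of [12], the function-value bounds proved there extend to $\alpha+\beta<1$ and fail for $\alpha+\beta>1$. Condition (S′), which trust-region and regularized steps satisfy, removes the dependence on the powers.

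For composite problems, convexity of the objective alone improves on the nonconvex bound. The size of the improvement depends on the criticality measures, as Table 2 shows. In the multiobjective extension with trust-region steps, convexity alone gives no improvement.

Two questions remain. We do not know the exact order in the second row of Table 2 when very successful iterations must enlarge $\delta_k$ by a fixed factor. We also do not know whether Theorem 2.4 holds for smooth convex functions when $\theta=p=1$, which is the case of the classical trust-region method.
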